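# THE NUMBER OF LEAST ABSOLUTE DEVIATIONS ESTIMATORS FOR THE MICHAELIS–MENTEN FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many solutions the weighted least absolute deviations problem for the Michaelis–Menten function can have when their number is finite. For any $d\ge4$ prescribed substrate concentrations and all large $m$, we construct at most $m$ data–points for which the number of global minimizers is finite and at least $m^{7/6}/17$. The data use repeated measurements and suitably chosen weights, and they lie arbitrarily close to a prescribed Michaelis–Menten curve. Four concentrations are needed for such growth: with three, the largest finite number lies between $\lfloor m/2\rfloor-1$ and $O(m\log^*m)$.

## 1. INTRODUCTION

In Michaelis–Menten kinetics, the reaction velocity depends on the substrate concentration $S$ through

$$V(S)=\frac{aS}{b+S},\qquad (a,b)=(V_{\max},K_M)\in\mathcal P=\{(a,b):a,b>0\}.$$

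Let data–points $(w_i,S_i,V_i)$, $i=1,\dots,m$, with positive entries be given. Repeated concentrations are allowed, and we denote the distinct ones by $\xi_1<\dots<\xi_d$. A *least absolute deviations estimator*, briefly an *estimator*, is a global minimizer on $\mathcal P$ of

$$F(a,b)=\sum_{i=1}^m w_i\left|\frac{aS_i}{b+S_i}-V_i\right|. \tag{1.1}$$

Existence of the corresponding least squares estimator was studied by Hadeler, Jukić and Sabo [4]. For (1.1), Sabo [7] obtained the following.

(I) *An estimator exists if and only if some Michaelis–Menten curve fits at least as well as the best constant and the best line through the origin.*

(II) *There are data with no estimator. If $d=1$, there are infinitely many estimators.*

The same paper proposes practical sufficient conditions for existence [7, Proposition 3.2]. They hold, in particular, if $d\ge2$ and the data follow the shape of the model in the sense that

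$$S_i<S_j\quad\Longrightarrow\quad V_i<V_j\ \text{ and }\ V_i/S_i>V_j/S_j. \tag{1.2}$$

It is natural to ask how far these existence results can be strengthened towards uniqueness. A weighted median need not be unique, so a continuum of estimators is no surprise, and we consider the case where there are finitely many. For least squares with $d\ge2$ there are at most $d-1$ estimators, however many measurements are made (Proposition 3.3). For (1.1) one might expect at least the bound $O(m)$, since the data consist of $3m$ real numbers and every additional estimator imposes one more equation on them. We show that this expectation is wrong.

For $\Xi=\{\xi_1,\dots,\xi_d\}$, $d\ge2$, let $N(\Xi,m)$ be the largest finite number of estimators among data sets with at most $m$ points whose set of concentrations is $\Xi$. For every such $\Xi$ and all sufficiently large $m$, we prove

$$
\begin{array}{ll}
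N(\Xi,m)=1, & d=2,\\[2pt]
\lfloor m/2\rfloor-1\le N(\Xi,m)\le Cm\log^*m, & d=3,\\[2pt]
m^{7/6}/17\le N(\Xi,m)\le (d-1)m^2, & d\ge4.
\end{array}
$$

Here $C$ is an absolute constant and $\log^*$ is the iterated logarithm.

The main result is the last lower bound. It is attained by data that satisfy (1.2) and lie arbitrarily close to any prescribed Michaelis–Menten curve. Hence neither the conditions of [7] nor small residuals limit the number of estimators to $O(m)$. The examples are highly non-generic, and they use repeated concentrations and freely chosen weights. We make no claim for equal weights or pairwise distinct concentrations, and we do not know whether the exponent $7/6$ is optimal.

Non-uniqueness of least squares estimates for this model is discussed in [4, 9]. Arbitrarily large numbers of best approximations occur in complex rational Chebyshev approximation [3], and the local minima of least median of squares regression are counted in [5]. We know of no earlier superlinear lower bound for the number of global minimizers of (1.1). Our construction borrows two classical ideas: Erdős's lattice with many point–line incidences (see [6, Chapter 4]) and blending interpolation [2]. The upper bound for $d=3$ uses Davenport–Schinzel sequences.

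Section 2 introduces suitable coordinates and proves three lemmas. Section 3 contains the lower and upper bounds, and Section 4 gives two examples.

## 2. RECIPROCAL COORDINATES AND ADMISSIBLE FUNCTIONS

Let $d\ge2$ and fix a reference point $(a_0,b_0)\in\mathcal P$. Put

$$V_k^0=\frac{a_0\xi_k}{b_0+\xi_k},\qquad u_k=\frac{a_0}{a}\cdot\frac{b+\xi_k}{b_0+\xi_k},\qquad k=1,\dots,d.$$

The fitted value at $\xi_k$ is $V_k^0/u_k$, and each $u_k$ is a linear form in $(1/a,b/a)$. Thus $(u_1,u_d)$ identifies $\mathcal P$ with an open convex cone in the positive quadrant. The reference point becomes $(1,1)$, and the rays of the cone are the sets $b=\text{const}$. Moreover,

$$u_k=(1-r_k)u_1+r_ku_d,\qquad r_k=\frac{(b_0+\xi_1)^{-1}-(b_0+\xi_k)^{-1}}{(b_0+\xi_1)^{-1}-(b_0+\xi_d)^{-1}}, \tag{2.1}$$

where $0=r_1<r_2<\dots<r_d=1$. A measurement at $\xi_k$ is fitted exactly on a line $u_k=\text{const}$. Up to a projective map, these lines form the direct linear plot of [1].

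Let $Z\subset(0,\infty)$ be a finite set of at least two *nodes*, and let $g$ be defined on $Z$. We denote by $I_Zg$ the function on $\operatorname{conv}Z$ for which $z\,I_Zg(z)$ is the piecewise linear interpolant of $zg(z)$. Between consecutive nodes it has the form $A+B/z$.

We call $f=I_Zg$ *admissible* if the slope of $zf(z)$ increases strictly at each interior node. Equivalently, the coefficient $B$ decreases strictly from piece to piece. In that case $f$ is a convex piecewise linear function of $1/z$.

If $(zg)''\ge c>0$ on $\operatorname{conv}Z$, then $I_Zg$ is admissible, and between consecutive nodes $z'<z''$ we have

$$z\bigl(I_Zg(z)-g(z)\bigr)\ge \frac c2\,(z-z')(z''-z). \tag{2.2}$$

The first lemma turns admissible functions into data.

**Lemma 2.1.** *Let $f_k$ be admissible with node set $Z_k$, $k=1,\dots,d$. Suppose that the rectangle $\Omega=\{u_1\in\operatorname{conv}Z_1,\ u_d\in\operatorname{conv}Z_d\}$ lies in $\mathcal P$, and that $u_k\in\operatorname{conv}Z_k$ on $\Omega$ for every $k$. Then the points $(\xi_k,V_k^0/z)$, $z\in Z_k$, $k=1,\dots,d$, can be given positive weights such that the estimators are exactly the minimizers of $\sum_kf_k(u_k)$ on $\Omega$.*

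*Proof.* On $\operatorname{conv}Z_k$ we can write

$$f_k(u)=\text{const}+\sum_{z\in Z_k}c_{kz}\left|\frac1u-\frac1z\right|.$$

At an interior node, $c_{kz}>0$ is half the jump of the slope with respect to $1/u$. For the two end nodes only the difference of the coefficients is prescribed, so both can be taken positive and as large as we wish. With the weights $c_{kz}/V_k^0$, the function $F$ differs from $\sum_k f_k(u_k)$ on $\Omega$ by a constant.

First fix the coefficients for $1<k<d$. By (2.1), $1/u_k$ is a weighted harmonic mean of $1/u_1$ and $1/u_d$. Its partial derivatives with respect to these two variables are at most $1/(1-r_k)$ and $1/r_k$. So the terms with $1<k<d$ form a Lipschitz function of $(1/u_1,1/u_d)$.

Now choose the end coefficients for $k=1$ and $k=d$ larger than the Lipschitz constant. Given a point outside $\Omega$, move $u_1$ and $u_d$ to the nearest points of their intervals. This gives a point of $\Omega$ with a strictly smaller value of $F$. $\square$

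The second lemma provides a function of two intermediate coordinates that agrees to high order with a function affine in $1/t$. Subscripts $s,t,x,y$ denote partial derivatives.

**Lemma 2.2.** *Let $0<p<q<1$ and $q>1/2$. Put*

$$x=(1-p)s+pt,\qquad y=(1-q)s+qt.$$

*There are polynomials $\varphi,\psi$ such that $\Phi(s,t)=\varphi(x)+\psi(y)$ satisfies, at $s=t=1$,*

$$(x\varphi)''>0,\qquad (y\psi)''>0,\qquad (s\Phi)_{ss}<0,\qquad \Phi_{st}>0. \tag{2.3}$$

*Moreover, there are polynomials $\beta,\gamma$ with $\beta'(1)<0$ such that*

$$\Phi(s,t)=\gamma(s)+\frac{\beta(s)}t+\rho(s,t),\qquad \rho=O(\delta^5),\quad \rho_t=O(\delta^4), \tag{2.4}$$

*as $\delta=|s-1|+|t-1|\to0$.*

*Proof.* We take quartics with $\varphi(1)=\psi(1)=0$ and prescribe their derivatives $\varphi_\nu,\psi_\nu$ of order $\nu$ at $1$. Let

$$\varphi_2=\frac{2q-p-pq}{p(1-p)},\qquad \psi_2=\frac{q-2p+pq}{q(1-q)}.$$

Then $\Phi_{st}(1,1)=p(1-p)\varphi_2+q(1-q)\psi_2=3(q-p)>0$.

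Choose $\kappa,\kappa'>0$ with $p\kappa+q\kappa'=3(q-p)$ and $(1-2p)\kappa+(1-2q)\kappa'<0$. Since $q>1/2$, it suffices to take $\kappa$ small. Define $\varphi_1,\psi_1$ by $\varphi_2+2\varphi_1=\kappa$ and $\psi_2+2\psi_1=\kappa'$. At $(1,1)$ we get $(x\varphi)''=\kappa$, $(y\psi)''=\kappa'$ and

$$(t\Phi)_{tt}=p\kappa+q\kappa'-\Phi_{st}=0,\qquad (s\Phi)_{ss}=(1-p)\kappa+(1-q)\kappa'-\Phi_{st}<0.$$

This proves (2.3).

Next, regard

$$W=(t\Phi)_{tt}=t\,(p^2\varphi''+q^2\psi'')+2(p\varphi'+q\psi')$$

as a function of $x$ and $y$. In these coordinates $t_x=-(1-q)/(q-p)$ and $t_y=(1-p)/(q-p)$. With $K=p^2\varphi_2+q^2\psi_2$, at $(1,1)$ we have

$$W_x=t_xK+p^2\varphi_3+2p\varphi_2,\qquad W_y=t_yK+q^2\psi_3+2q\psi_2.$$

Choose $\varphi_3,\psi_3$ so that both vanish. Then choose $\varphi_4,\psi_4$ so that $W_{xx}=W_{yy}=0$, which is possible because these derivatives contain the terms $p^2\varphi_4$ and $q^2\psi_4$, respectively. The mixed derivative vanishes by the choice of $\varphi_2,\psi_2$:

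$$
\begin{aligned}
W_{xy}&=t_yp^2\varphi_3+t_xq^2\psi_3=-2\,(t_xt_yK+t_yp\varphi_2+t_xq\psi_2)\\
&=-\frac{2}{(q-p)^2}\Bigl[p(1-p)(q-2p+pq)\varphi_2-q(1-q)(2q-p-pq)\psi_2\Bigr]=0.
\end{aligned}
$$

Hence $W=O(\delta^3)$. Returning to the coordinates $(s,t)$, Taylor's formula for $t\Phi$ gives (2.4) with

$$\beta(s)=-\Phi_t(s,1),\qquad \gamma(s)=\Phi(s,1)+\Phi_t(s,1),\qquad \rho=\frac1t\int_1^t(t-v)W(s,v)\,dv.$$

Finally, $\beta'(1)=-\Phi_{st}(1,1)<0$. $\square$

The third lemma is a form of Erdős's lattice example. Let $k(h)$ be the number of coprime pairs in $\{1,\dots,h\}^2$. The reciprocals of the squares of the primes have sum less than $1/2$, so $h^2/2<k(h)\le h^2$.

**Lemma 2.3.** *For every positive integer $h$ there are an index set $J$ with $|J|=h^6$, real numbers $\sigma_j,\tau_j$ $(j\in J)$ with the $\tau_j$ pairwise distinct, and a set $D$ of $k(h)$ real numbers with the following property. For each $\mu\in D$, the numbers*

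$$X(j,\mu)=\sigma_j+\tau_j\mu,\qquad j\in J,$$

*take at most $2h^4$ distinct values.*

*Proof.* Let $J=\{1,\dots,h^3\}^2$, $\sigma_j=j_2$ and $\tau_j=j_1+\sqrt2\,j_2$. Let $D$ consist of the numbers $\mu=-i_2/(i_1+\sqrt2\,i_2)$, where $1\le i_1,i_2\le h$ are coprime. Then

$$X(j,\mu)=\frac{i_1j_2-i_2j_1}{i_1+\sqrt2\,i_2},$$

and the numerator is an integer of absolute value less than $h^4$. $\square$

## 3. MULTIPLICITY RESULTS

We begin with the main construction.

**Theorem 3.1.** *Let $d\ge4$, $0<\xi_1<\dots<\xi_d$, $(a_0,b_0)\in\mathcal P$ and $\eta>0$, and let $h\ge2$ be an integer. There is a weighted data set with concentrations $\xi_1,\dots,\xi_d$ and at most $6h^{12}+2d-3$ points such that*

$$\left|V_i-\frac{a_0S_i}{b_0+S_i}\right|<\eta\quad\text{for all }i,$$

*and such that there are exactly $k(h)h^{12}>h^{14}/2$ least absolute deviations estimators.*

*Proof.* If $r_3>1/2$, put $(s,x,y,t)=(u_1,u_2,u_3,u_d)$ and $(p,q)=(r_2,r_3)$. Otherwise put $(s,x,y,t)=(u_d,u_3,u_2,u_1)$ and $(p,q)=(1-r_3,1-r_2)$. In both cases Lemma 2.2 applies. With $\lambda=p/(1-p)$ and $\lambda'=q/(1-q)>\lambda$, we have

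$$x=(1-p)(s+\lambda t),\qquad y=(1-q)(s+\lambda't).$$

We shall place the estimators on $h^{12}$ lines $s=\text{const}$, with $k(h)$ on each. Lemma 2.3 will ensure that they are covered by $O(h^{12})$ lines $x=\text{const}$ and $O(h^{12})$ lines $y=\text{const}$.

*Step 1. The points.* Take $J,\sigma_j,\tau_j,D$ from Lemma 2.3. We use two constants $\alpha\gg\alpha'\gg1$. Below there occur finitely many expressions

$$c_1\alpha\delta_1+c_2\alpha'\delta_2+c_3\delta_3,$$

where the $c_\nu>0$ depend only on $p,q$, and each $\delta_\nu$ is a difference of two numbers $\tau_j$, of two numbers $X(j,\mu)$, or of two elements of $D$. Choose $\alpha'$ and then $\alpha$ so large that the sign of each such expression is the sign of its first nonzero term.

From now on $\varepsilon>0$ is sufficiently small. The positive constants $c,C$ and those in $O(\cdot)$ may depend on everything chosen so far, but not on $\varepsilon$.

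For $j,l\in J$ and $\mu\in D$ define

$$
\begin{aligned}
s_{jl}&=1-\lambda\alpha(\varepsilon\tau_j-\varepsilon^2\sigma_j)-\lambda'\alpha'(\varepsilon\tau_l-\varepsilon^2\sigma_l),\\
T_{jl}&=1+\varepsilon(\alpha\tau_j+\alpha'\tau_l),\\
t_{jl\mu}&=T_{jl}(1+\varepsilon\mu).
\end{aligned}
$$

Let $E$ be the set of all points $(s_{jl},t_{jl\mu})$, and let $E_{jl}=\{t_{jl\mu}:\mu\in D\}$.

Number the pairs $(j,l)$ by $e=1,\dots,M$, where $M=h^{12}$, in decreasing lexicographic order of $(\tau_j,\tau_l)$. We use $e$ and $jl$ interchangeably as indices. By the choice of $\alpha$ and $\alpha'$,

$$s_{e+1}-s_e\ge c\varepsilon,\qquad \min E_e-\max E_{e+1}\ge c\varepsilon. \tag{3.1}$$

In particular, $|E|=k(h)h^{12}$. Fix a constant $R$ such that both coordinates of every point of $E$ differ from $1$ by less than $R\varepsilon$. The rectangle

$$\Omega=[s_1,s_M]\times[1-R\varepsilon,1+R\varepsilon]$$

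lies in $\mathcal P$, and (2.3) holds uniformly on a fixed neighbourhood of it.

*Step 2. The lines through $E$.* At the point with index $(j,l,\mu)$, direct substitution gives

$$
\begin{aligned}
s+\lambda t&=1+\lambda+\varepsilon\bigl(\lambda\mu-(\lambda'-\lambda)\alpha'\tau_l\bigr)+\varepsilon^2\bigl(\lambda\alpha X(j,\mu)+\alpha'(\lambda'\sigma_l+\lambda\tau_l\mu)\bigr),\\
s+\lambda' t&=1+\lambda'+\varepsilon\bigl(\lambda'\mu+(\lambda'-\lambda)\alpha\tau_j\bigr)+\varepsilon^2\bigl(\lambda'\alpha' X(l,\mu)+\alpha(\lambda\sigma_j+\lambda'\tau_j\mu)\bigr).
\end{aligned}
$$

Thus the value of $x$ depends only on the *label* $(l,\mu,X(j,\mu))$, and the value of $y$ only on the label $(j,\mu,X(l,\mu))$. Different labels give values that differ by at least $c\varepsilon^2$. There are at most $h^6\cdot h^2\cdot2h^4=2h^{12}$ labels of each kind.

Let $\mathcal X$ and $\mathcal Y$ be the sets of values of $x$ and $y$ on $E$, each enlarged by the two end nodes $1\pm2R\varepsilon$. Put

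$$\Delta(s,t)=\operatorname{dist}(x,\mathcal X)+\operatorname{dist}(y,\mathcal Y).$$

We claim that

$$\Delta(s_e,t)\ge c\min\{\varepsilon^2,\operatorname{dist}(t,E_e)\}\qquad\text{for }|t-1|\le R\varepsilon. \tag{3.2}$$

If one of the two nearest nodes is an end node, then $\Delta\ge R\varepsilon$ and the claim holds. Otherwise let their labels be $(l',\mu',X')$ and $(j',\mu'',X'')$. The corresponding lines meet $s=s_{jl}$ at

$$
\begin{aligned}
t'&=T_{jl}+\varepsilon\bigl(\mu'+(\lambda'/\lambda-1)\alpha'(\tau_l-\tau_{l'})\bigr)+O(\varepsilon^2),\\
t''&=T_{jl}+\varepsilon\bigl(\mu''+(1-\lambda/\lambda')\alpha(\tau_{j'}-\tau_j)\bigr)+O(\varepsilon^2).
\end{aligned}
$$

Hence $|t'-t''|\ge c\varepsilon$ unless $j'=j$, $l'=l$ and $\mu'=\mu''=:\mu$. In that case we have exactly

$$t'=t_{jl\mu}+\varepsilon^2\alpha\bigl(X'-X(j,\mu)\bigr),\qquad t''=t_{jl\mu}+\varepsilon^2\alpha'\bigl(X''-X(l,\mu)\bigr).$$

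So in all cases either $|t'-t''|\ge c\varepsilon^2$ or $t'=t''\in E_e$. Since $\Delta(s_e,t)=p|t-t'|+q|t-t''|$, (3.2) follows.

*Step 3. An exact identity on $E$.* Let $\mathcal L$ be the space of functions on $J^2\times D$ that are sums of a function of the $x$-label, a function of the $y$-label and a function of $e$. This space does not depend on $\varepsilon$. We construct numbers $\beta_e$ such that

$$\beta_e=\beta(s_e)+O(\varepsilon^4),\qquad \bigl((e,\mu)\mapsto\beta_e/t_{e\mu}\bigr)\in\mathcal L. \tag{3.3}$$

Put

$$U=\alpha(\varepsilon\tau_j-\varepsilon^2\sigma_j),\quad Y=\varepsilon^2\alpha\sigma_j,\qquad U'=\alpha'(\varepsilon\tau_l-\varepsilon^2\sigma_l),\quad Y'=\varepsilon^2\alpha'\sigma_l.$$

Then

$$\frac{\beta(s_{jl})}{T_{jl}}=\frac{\beta(1-\lambda U-\lambda'U')}{1+U+U'+Y+Y'}.$$

Give $U,U'$ degree one and $Y,Y'$ degree two. Let $P_{jl}$ be the Taylor polynomial of the right-hand side up to degree three, so that the error is $O(\varepsilon^4)$.

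In each monomial of $P_{jl}$, either the unprimed factor is $1$ or $U$, or the primed factor is $1$ or $U'$. For fixed $l$, $U$ is an affine function of $s_{jl}$, and for fixed $j$ the same is true of $U'$. Therefore

$$P_{jl}=(A_l+B_ls_{jl})+(A'_j+B'_js_{jl})$$

with suitable coefficients. Set $\beta_{jl}=T_{jl}P_{jl}$. The first part of (3.3) holds, and $\beta_{jl}/t_{jl\mu}=P_{jl}/(1+\varepsilon\mu)$.

At the point with index $(j,l,\mu)$ we have $s_{jl}=x/(1-p)-\lambda T_{jl}(1+\varepsilon\mu)$. Consequently,

$$\frac{A_l+B_ls_{jl}}{1+\varepsilon\mu}=\frac{A_l+B_lx/(1-p)}{1+\varepsilon\mu}-\lambda B_lT_{jl}.$$

The first term on the right is a function of the $x$-label, and the second is a function of $e$. The other half of $P_{jl}$ is treated in the same way, using $y$. This proves (3.3).

Now put $\gamma_e=\gamma(s_e)+\beta(s_e)-\beta_e$ and

$$\rho_e(t)=\Phi(s_e,t)-\gamma_e-\frac{\beta_e}t=\rho(s_e,t)+\bigl(\beta(s_e)-\beta_e\bigr)\Bigl(\frac1t-1\Bigr).$$

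By (2.4) and (3.3), $\rho_e=O(\varepsilon^5)$ and $\rho_e'=O(\varepsilon^4)$ for $|t-1|\le R\varepsilon$.

Since $\Phi=\varphi(x)+\psi(y)$, the function $(e,\mu)\mapsto\rho_e(t_{e\mu})$ belongs to $\mathcal L$. The linear map that adds the three components is independent of $\varepsilon$, so it has a right inverse on $\mathcal L$ that is independent of $\varepsilon$. Hence

$$\rho_e(t)=\varphi^*(x)+\psi^*(y)+\gamma^*_e\qquad\text{at every }(s_e,t)\in E, \tag{3.4}$$

where all values of $\varphi^*,\psi^*,\gamma^*$ are $O(\varepsilon^5)$. We set $\varphi^*=\psi^*=0$ at the end nodes and write $\Gamma_e=\gamma_e+\gamma_e^*$.

*Step 4. The functions of $x$ and $y$.* Define

$$f^x=I_{\mathcal X}(\varphi-\varphi^*),\qquad f^y=I_{\mathcal Y}(\psi-\psi^*).$$

The second divided differences of $x\varphi$ on $\mathcal X$ are at least $c$ by (2.3). Those of $x\varphi^*$ are $O(\varepsilon^5/\varepsilon^4)=O(\varepsilon)$. So $f^x$ is admissible, and likewise $f^y$.

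The functions $I_{\mathcal X}\varphi^*$ and $I_{\mathcal Y}\psi^*$ are $O(\varepsilon^5)$ and have Lipschitz constants $O(\varepsilon^3)$. By (2.2) and the spacing of the nodes, there is a constant $c_0>0$ such that on $\Omega$

$$f^x(x)+f^y(y)\ge\Phi+Q,\qquad Q:=c_0\varepsilon^2\Delta-I_{\mathcal X}\varphi^*(x)-I_{\mathcal Y}\psi^*(y), \tag{3.5}$$

with equality on $E$. Both $Q$ and $sQ$ have Lipschitz constants $O(\varepsilon^2)$.

On the line $s=s_e$ we have

$$\Phi+Q-\Gamma_e-\frac{\beta_e}{t}=c_0\varepsilon^2\Delta+\Bigl[\rho_e(t)-I_{\mathcal X}\varphi^*(x)-I_{\mathcal Y}\psi^*(y)-\gamma_e^*\Bigr].$$

The bracket vanishes on $E_e$ by (3.4). It is $O(\varepsilon^5)$ and has Lipschitz constant $O(\varepsilon^3)$. Its absolute value is therefore at most $C\varepsilon^3\min\{\varepsilon^2,\operatorname{dist}(t,E_e)\}$. Comparison with (3.2) yields

$$(\Phi+Q)(s_e,t)\ge\Gamma_e+\frac{\beta_e}t,\qquad\text{with equality exactly for }t\in E_e. \tag{3.6}$$

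*Step 5. The functions of $t$ and $s$.* For $1\le e<M$, let $\theta_e$ be the midpoint of the gap between $E_{e+1}$ and $E_e$. Put $\theta_0=1+R\varepsilon$ and $\theta_M=1-R\varepsilon$. Choose constants $\omega_e$ such that

$$f^t(t)=\omega_e-\frac{\beta_e}t\quad\text{on }[\theta_e,\theta_{e-1}],\qquad e=1,\dots,M,$$

defines a continuous function. By (3.1), (3.3) and $\beta'(1)<0$, we have $\beta_1>\dots>\beta_M$. Hence $f^t$ is admissible. By convexity in $1/t$,

$$f^t(t)\ge\omega_e-\frac{\beta_e}t\qquad\text{for all }e\text{ and }|t-1|\le R\varepsilon, \tag{3.7}$$

with equality on $E_e$.

Let $f^s$ be the interpolant with nodes $s_1,\dots,s_M$ and values $f^s(s_e)=-\Gamma_e-\omega_e$. We check that it is admissible. For $e'\in\{e,e+1\}$,

$$f^s(s_{e'})+\Phi(s_{e'},\theta_e)+f^t(\theta_e)=\rho_{e'}(\theta_e)-\gamma^*_{e'}=O(\varepsilon^5).$$

So the coefficient of $1/s$ in $f^s$ on $[s_e,s_{e+1}]$ equals

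$$-\frac{\Phi(s_e,\theta_e)-\Phi(s_{e+1},\theta_e)}{1/s_e-1/s_{e+1}}+O(\varepsilon^4)=\Psi(\zeta_e,\theta_e)+O(\varepsilon^4),$$

where $\Psi=s^2\Phi_s$ and $\zeta_e\in(s_e,s_{e+1})$ is given by Cauchy's mean value theorem. By (2.3),

$$\Psi_s=s(s\Phi)_{ss}<0,\qquad \Psi_t=s^2\Phi_{st}\ge c.$$

As $e$ increases, $\zeta_e$ increases and $\theta_e$ decreases by at least $c\varepsilon$. The coefficients therefore decrease strictly, and $f^s$ is admissible.

*Step 6. The minimizers.* Put $H=f^s+\Phi+Q+f^t$ on $\Omega$. By (3.6) and (3.7), $H(s_e,t)\ge0$, with equality exactly for $t\in E_e$.

Now let $s=(1-\vartheta)s_e+\vartheta s_{e+1}$ with $0<\vartheta<1$, and let $\ell=s_{e+1}-s_e$. For fixed $t$, the function $s(f^s+f^t)$ is affine on $[s_e,s_{e+1}]$. We also have $(s\Phi)_{ss}\le-c$, and $sQ$ has Lipschitz constant $O(\varepsilon^2)$. It follows that

$$sH(s,t)\ge(1-\vartheta)s_eH(s_e,t)+\vartheta s_{e+1}H(s_{e+1},t)+\vartheta(1-\vartheta)\,\ell\,(c\ell-C\varepsilon^2).$$

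The right-hand side is positive by (3.1). Together with (3.5), this shows that $f^s+f^x+f^y+f^t$ is nonnegative on $\Omega$ and vanishes exactly on $E$.

For each of the other $d-4$ concentrations, take the zero function with nodes $1\pm2R\varepsilon$. Lemma 2.1 now gives data whose set of estimators is $E$. The number of data–points is at most

$$M+(M+1)+2(2h^{12}+2)+2(d-4)=6h^{12}+2d-3.$$

All nodes are $1+O(\varepsilon)$, so the data are within $\eta$ of the reference curve when $\varepsilon$ is small. $\square$

**Corollary 3.1.1.** *Let $|\Xi|=d\ge4$. For all sufficiently large $m$,*

$$N(\Xi,m)\ge m^{7/6}/17.$$

*The bound is attained by data satisfying (1.2) and the conditions of [7, Proposition 3.2].*

*Proof.* Take the largest $h$ with $6h^{12}+2d-3\le m$. Then $h^{14}/2=(1-o(1))(m/6)^{7/6}/2$, and $2\cdot6^{7/6}<17$.

For small $\eta$ the data satisfy (1.2), because the reference curve does. The proposition in [7] requires, depending on which of the two fits in (I) is better, that one of the sums

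$$\sum_i w_i\operatorname{sign}(V_\nu S_i-V_iS_\nu)\,S_i(S_i-S_\nu),\qquad \sum_iw_i\operatorname{sign}(V_\nu-V_i)\,\frac{S_\nu-S_i}{S_i}$$

be positive for a certain index $\nu$. Under (1.2), for every $\nu$, the terms with $S_i\ne S_\nu$ are positive and the others vanish. $\square$

The next theorem shows that the assumption $d\ge4$ cannot be dropped. We use the following result of Szemerédi [8]. For fixed $L$, a sequence over $m$ symbols with no two equal adjacent terms and no alternating subsequence $e\,e'\,e\,e'\cdots$ $(e\neq e')$ of length $L$ has length $O(m\log^*m)$.

**Theorem 3.2.** *If $|\Xi|=3$ and $m\ge6$, then*

$$\lfloor m/2\rfloor-1\le N(\Xi,m)\le Cm\log^*m,$$

*where $C$ is an absolute constant.*

*Proof.* Write $(s,x,t)=(u_1,u_2,u_3)$, so that $x=(1-p)s+pt$ with $p=r_2$.

*Lower bound.* Choose $n=\lfloor m/2\rfloor-1$ points close to $(1,1)$ on the line $x=1$. Let $Z_1$ and $Z_3$ be the sets of their $s$- and $t$-coordinates. Take

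$$f_1=I_{Z_1}\bigl((1-p)s\bigr),\qquad f_2=1/x,\qquad f_3=I_{Z_3}(pt),$$

where $f_2$ has two nodes enclosing the range of $x$. By (2.2), $f_1+f_2+f_3\ge x+1/x\ge2$, with equality throughout exactly at the chosen points. Lemma 2.1 gives $2n+2\le m$ data–points with exactly $n$ estimators.

*Upper bound.* Suppose that there are finitely many estimators, and at least two. No two of them lie on the same ray, since $F$ is convex in $a$. Write $F=\sum_kg_k(1/u_k)$ with convex piecewise linear functions $g_k$, and put $Z_k=\{V_k^0/V_i:S_i=\xi_k\}$.

Let $(\hat s,\hat t)$ be an estimator, with middle coordinate $\hat x$. All directional derivatives of $F$ there are nonnegative. Hence there are subgradients $\pi_k$ of $g_k$ at the corresponding arguments such that $\sum_k\pi_k\nabla(1/u_k)=0$, that is,

$$\pi_1=-(1-p)\pi_2\hat s^2/\hat x^2,\qquad \pi_3=-p\pi_2\hat t^2/\hat x^2.$$

Consider

$$\Lambda(s,t)=\sum_k\frac{\pi_k}{u_k}=-\frac{\pi_2}{\hat x^2}\left[\frac{(1-p)\hat s^2}{s}+\frac{p\hat t^2}{t}-\frac{\hat x^2}{x}\right].$$

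By the Cauchy–Schwarz inequality, the bracket is nonnegative and vanishes only on the ray through $(\hat s,\hat t)$. The subgradient inequalities give $F\ge\min F+\Lambda$.

If $\pi_2<0$, all estimators lie on this ray, which is impossible. If $\pi_2=0$, all three $g_k$ are minimized simultaneously. The estimators then form the convex set on which each $u_k$ lies in a given interval, which is also impossible. Thus $\pi_2>0$, $\pi_1,\pi_3<0$, and $\Lambda<0$ off the ray. This has two consequences.

(a) *Each estimator satisfies at least two of the conditions $u_k\in Z_k$.* Otherwise, choose $k$ such that the other two conditions fail. Near the estimator, along the line $u_k=\text{const}$, we would have $F=\min F+\Lambda$. This line is not a ray, so $F$ would take values below its minimum.

(b) *No estimator exceeds another in both $s$ and $t$.* Suppose that a second estimator, with subgradients $\pi_k'$ and coordinates $u_k'$, exceeds $(\hat s,\hat t)$ in both. Then $\pi_k'\le\pi_k$ for all $k$. Therefore $0=\sum_k\pi_k'/u_k'\le\sum_k\pi_k/u_k'<0$, a contradiction.

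By (b), at most $|Z_1|+|Z_3|\le m$ estimators have $s\in Z_1$ and $t\in Z_3$. By (a) and symmetry, it remains to count those with $s\in Z_1$, $x\in Z_2$ and $t\notin Z_3$.

To each of these assign the symbol $e=(s,K)$, where $K$ is the component of $(0,\infty)\setminus Z_3$ containing $t$. By (b), at most $m$ symbols occur. On the segment $(\{s\}\times K)\cap\mathcal P$, the coordinate $x$ ranges over an interval $D_e$, and

$$F=g_2(1/x)+h_e(x),\qquad h_e(x)=\text{const}+\frac{p\pi_3}{x-(1-p)s},\quad\pi_3<0.$$

Different symbols give different poles or different residues. Thus the difference of two of the functions $h_e$ has at most two zeros. If $(e,x)$ represents an estimator, then $h_e(x)\le h_{e'}(x)$ for every $e'$ with $x\in D_{e'}$.

List the symbols of these estimators in nondecreasing order of $x$. Suppose that $e$ and $e'$ alternate at positions $x_1\le\dots\le x_L$. No three of these positions coincide, and $x_2,\dots,x_{L-1}$ lie in $D_e\cap D_{e'}$. So $h_e-h_{e'}$ has a zero in each of the $L-3$ intervals $[x_\nu,x_{\nu+1}]$, $2\le\nu\le L-2$. A point belongs to at most three of these intervals, whence $L\le9$.

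Equal adjacent symbols occur only where $x$ changes, so deleting such repetitions removes at most $m$ terms. Szemerédi's theorem completes the proof. $\square$

The remaining bounds from the introduction are elementary.

**Proposition 3.3.** *Let $|\Xi|=d\ge2$ and $m\ge d$.*

(i) *$N(\Xi,m)\le(d-1)m^2$, and $N(\Xi,m)=1$ if $d=2$.*

(ii) *Every data set with these concentrations has at most $d-1$ weighted least squares estimators.*

*Proof.* (i) Suppose that there are finitely many estimators. Each of them fits some measurement exactly, since otherwise $F$ would be locally affine, and hence locally constant, in $a$. So each lies on one of at most $m$ lines $u_k=\text{const}$.

The other lines cut such a line into at most $m$ pieces. On each piece, $F-\min F$ is a rational function that is not identically zero and whose numerator has degree at most $d-1$. This gives the first bound.

If $d=2$, then $F$ is a convex function of $(1/u_1,1/u_2)$ on a convex cone. A finite set of minimizers thus has at most one point, and error-free data give exactly one.

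(ii) Put $W_k=\sum_{S_i=\xi_k}w_i$, $C_k=\sum_{S_i=\xi_k}w_iV_i$ and $v_k=\xi_k/(b+\xi_k)$. For each $b$ the optimal $a$ is unique and positive, and an optimal $b$ maximizes $(\sum C_kv_k)^2/\sum W_kv_k^2$. If the maximum is $c$, every optimal $b$ is a multiple zero of

$$c\sum_k W_kv_k^2-\Bigl(\sum_k C_kv_k\Bigr)^2.$$

The numerator of this rational function has degree at most $2d-2$. It is not identically zero: cancellation of the double poles would force $cW_k=C_k^2$ for all $k$, leaving $-\sum_{k\ne l}C_kC_lv_kv_l<0$. $\square$

## 4. NUMERICAL EXAMPLES

Both examples use exact arithmetic. The first illustrates the lower bound in Theorem 3.2.

**Example 1.** Consider the data

| $w_i$ | 300 | 10 | 350 | 150 | 75 | 180 | 6 | 210 |
|---|---|---|---|---|---|---|---|---|
| $S_i$ | 1 | 1 | 1 | 2 | 2 | 5 | 5 | 5 |
| $V_i$ | 30 | 36 | 45 | 40 | 60 | 50 | 60 | 75 |

They come from Lemma 2.1 with $(a_0,b_0)=(72,1)$, $p=1/2$, $Z_1=Z_3=\{4/5,1,6/5\}$ and $Z_2=\{4/5,6/5\}$. There are exactly three estimators:

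| $(V_{\max},K_M)$ | fitted values at $S=1,2,5$ | $F$ |
|---|---|---|
| $(120,\,3)$ | $30,\ 48,\ 75$ | $12000$ |
| $(72,\,1)$ | $36,\ 48,\ 60$ | $12000$ |
| $(360/7,\,1/7)$ | $45,\ 48,\ 50$ | $12000$ |

By Proposition 3.3, no data set at these concentrations has more than two least squares estimators.

The second example gives the ingredients of Theorem 3.1 for a particular design.

**Example 2.** Let $\Xi=\{2,3,5,11\}$ and $b_0=1$. Then $p=1/3$ and $q=2/3$. With $\kappa=1/2$ and $\kappa'=5/4$, Lemma 2.2 gives

$$\varphi(1+z)=-\tfrac32z+\tfrac74z^2-\tfrac94z^3+\tfrac94z^4,\qquad \psi(1+z)=\tfrac18z+\tfrac12z^2-\tfrac98z^3+\tfrac{63}{32}z^4.$$

Since $k(5)=19$, Theorem 3.1 with $h=5$ yields $m\le6\cdot5^{12}+5$ data–points with exactly $19\cdot5^{12}$ estimators. This number exceeds $3m$, the number of real entries in the data. As $h\to\infty$, the number of estimators per data–point tends to infinity.
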